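# The Fit Barely Sees the Signal: A Simple Consistency Proof for Graph-Conditioned Spectral Cutoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

CalibCF estimates the noise edge of a user–item graph by regressing leading squared singular values on a template computed from degrees. Its main theorem says that this estimate is consistent for sparse degree-corrected graphs under a spectral regularity assumption. The existing proof tracks each singular value through a normalization and a low-rank perturbation, then compares the result with the template in Wasserstein distance. We give a simpler proof. The estimate is a weighted Euclidean norm of singular values, so it is Lipschitz in the Frobenius norm, and the signal of a sparse graph is negligible in that norm. What remains is a fit to pure noise, whose error is bounded by a telescoping sum. The argument proves the full theorem and no longer requires the signal to have fixed rank.

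## 1 Introduction

A spectral recommender must decide how many singular directions of the interaction graph to keep. CalibCF (Anonymous, 2026) makes this decision relative to an estimate of the largest singular value of the noise. It builds a spectral template from the degrees, discards some leading singular values, fits the scale of the template to those that follow, and updates the number discarded. Proposition 2 of that paper, its main theorem, states that the procedure is consistent.

Any proof has to answer one question: *why does a fit to the observed graph behave like a fit to pure noise?* The original answer uses rank. A low-rank signal shifts the singular values by a bounded number of positions, and these shifts are carried, together with normalization errors, through a comparison of quantile functions.

Our answer uses size. **The fitted edge is Lipschitz in the Frobenius norm, and in that norm a sparse graph is almost entirely noise.** An interaction of probability $\rho$ contributes $\rho^2$ to the squared norm of the signal and about $\rho$, on average, to that of the noise. When $\rho\to0$, one triangle inequality removes the signal and the normalization error together.

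This note makes two contributions:

- **An elementary proof.** One deterministic inequality (Proposition 1) replaces the interlacing, index-shift, Wasserstein and discretization estimates of the original argument.
- **Consistency at any rank.** The same proof allows a signal of arbitrary rank and covers every exclusion count that is a vanishing fraction of the dimension, including zero (Proposition 2).

## 2 Related Work

**Noise estimation from the bulk.** The estimator, the model and the fixed-rank theorem are due to Anonymous (2026), whose proof is the only earlier one we know. We keep its concentration of degrees and margins and its induction over exclusion counts, and prove both below. Earlier, Gavish & Donoho (2017) estimated a noise level from the median singular value, and Ke et al. (2020) regressed bulk eigenvalues on theoretical quantiles in spiked covariance models. For a median-based estimator, Azadkia (2018) obtained bounds that depend on the nuclear norm of the signal rather than its rank.

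**Perturbation of spectra.** Discarding a perturbation of small Frobenius norm is a standard use of inequalities of Hoffman–Wielandt type (Mirsky, 1960; Bai & Silverstein, 2010). In particular, the mean of a sparse inhomogeneous graph is known to be negligible for its spectral distribution (Chakrabarty et al., 2018, Lemma 2.1). It is also classical that Lévy closeness passes to quantile functions; see Berger & Xu (2018, Section 3). Our contribution is to apply these ideas directly to the fitted edge, viewed as a norm. Appendix A compares the two proofs.

## 3 The CalibCF Estimator

We restate the construction and assumptions of Anonymous (2026), with some changes of notation.

**Problem setting.** For a matrix $A$, write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for its singular values, $\|A\|$ and $\|A\|_{\mathrm F}$ for its operator and Frobenius norms, and $A_{u+},A_{+i},A_{++}$ for its row, column and total sums. Let $R\in\{0,1\}^{m\times n}$ have independent entries with means

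$$P_{ui}=\rho_n a_u a'_i(\mu+f_{ui}),\qquad \operatorname{rank}f\le r. \tag{1}$$

Here $\mu>0$ is fixed and the $a_u,a'_i$ lie in a fixed compact subinterval of $(0,\infty)$. As $n\to\infty$,

$$\frac mn\to\gamma\in(0,\infty),\qquad \max_{u,i}|f_{ui}|\to0,\qquad \max_{u,i}P_{ui}\to0,\qquad \frac{n\rho_n}{\log(m+n)}\to\infty. \tag{2}$$

Put $p=\min(m,n)$ and $q=\max(m,n)$. With $c_\tau=0.25$, the degree normalizers are

$$F_U=\operatorname{diag}(R_{u+}+c_\tau R_{++}/m)^{-1/2},\qquad F_I=\operatorname{diag}(R_{+i}+c_\tau R_{++}/n)^{-1/2}.$$

Let $w_{ui}=(F_U)_{uu}^2(F_I)_{ii}^2$, and define $F_U^*,F_I^*,w^*$ in the same way from $P$. The observed operator, its noise, and the noise under population normalizers are

$$L=F_URF_I,\qquad N=F_U(R-P)F_I,\qquad X^*=F_U^*(R-P)F_I^*.$$

The quantity to be estimated is $\sigma_1(N)$.

### 3.1 The template

Consider a positive rank-one profile $W_{ui}=\phi_u\psi_i$, transposed if necessary to be $p\times q$. By Alt et al. (2017, Theorem 2.1(i)), the system

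$$g_u(z)=\frac1{\phi_u\Delta(z)-z},\qquad \Delta(z)=\sum_i\frac{\psi_i}{1+\psi_iT(z)},\qquad T(z)=\sum_u\phi_ug_u(z)$$

has a unique holomorphic solution on the upper half-plane with all $\operatorname{Im}g_u>0$, and $p^{-1}\sum_ug_u$ is the Stieltjes transform of a probability law supported in $[0,4(p+q)\max W]$. This is the *separable law* of $W$.

Its mean is $W_{++}/p$. Indeed, $\operatorname{Im}\Delta<0$ gives $|g_u|\le1/\operatorname{Im}z$. Along the imaginary axis we thus have $T\to0$ as $z\to\infty$, and so $g_u=-z^{-1}-(W_{u+}+o(1))z^{-2}$. The right edge $b^2$ of the law therefore satisfies

$$W_{++}/p\ \le\ b^2\ \le\ 8q\max W. \tag{3}$$

Dividing the variable by $b^2$ gives the *normalized law* of $W$, supported in $[0,1]$.

CalibCF uses the profile

$$V_{ui}=\frac{Q_{u+}Q_{+i}}{Q_{++}},\qquad Q_{ui}=w_{ui}R_{ui}(1-\hat P_{ui}),\qquad \hat P_{ui}=\min\Big\{\frac{R_{u+}R_{+i}}{R_{++}},\,0.99\Big\}.$$

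Let $b_0^2$ be its edge and $\hat\nu$ its normalized law, with distribution function $G$ and quantiles $G^{-1}(v)=\inf\{y:G(y)\ge v\}$. The template is

$$h_j=G^{-1}(v_j),\qquad v_j=1-\frac{j-1/2}{p},\qquad 1\le j\le p,$$

so that $1\ge h_1\ge\dots\ge h_p\ge0$. As in the original proof, the law and the singular values are taken to be exact.

### 3.2 The calibrated edge

Suppose that $K$ leading singular values are computed, and let $K'=K-\operatorname{round}(0.15K)$. For an exclusion count $s\ge0$, the least-squares edge $\hat b(s)\ge0$ is given by

$$\hat b(s)^2=\frac1{H_s}\sum_{t=s+6}^{K'}h_{t-s}\,\sigma_t(L)^2,\qquad H_s=\sum_{t=s+6}^{K'}h_{t-s}^2. \tag{4}$$

It is defined when $H_s>0$. The calibration visits the counts

$$s_0=\#\{t\le K:\sigma_t(L)>1.02\,b_0\},\qquad s_{k+1}=\#\{t\le K:\sigma_t(L)>1.02\,\hat b(s_k)\}.$$

### 3.3 The regularity assumption

The population profile $V^*_{ui}=\rho_n\mu a_ua'_iw^*_{ui}$ has rank one. Write it as $\phi_u^*\psi_i^*$ with $\phi_u^*=V^*_{u+}$ and $\psi_i^*=V^*_{+i}/V^*_{++}$; the choice of factorization does not matter below. Let $b_*^2$ be its edge and $\nu_*$ its normalized law.

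The Lévy distance $d_{\mathrm L}$ between laws with distribution functions $G_1,G_2$ is the infimum of those $\epsilon>0$ for which $G_1(y+\epsilon)\ge G_2(y)-\epsilon$ and $G_2(y+\epsilon)\ge G_1(y)-\epsilon$ for all $y$. We keep the original label for the following hypothesis of the theorem.

**(A3a)** In probability, $\sigma_1(X^*)/b_*\to1$, and the Lévy distance from the empirical law of $(\sigma_t(X^*)^2/b_*^2)_{t\le p}$ to $\nu_*$ tends to zero.

**(A3b)** Whenever $\delta_n\to0$, the edge $b^2$ and normalized law $\nu$ of a profile $\phi_u\psi_i$ satisfy $|b/b_*-1|+d_{\mathrm L}(\nu,\nu_*)\to0$, uniformly over $\|\phi/\phi^*-1\|_\infty+\|\psi/\psi^*-1\|_\infty\le\delta_n$.

## 4 Understanding the Calibrated Edge

We first bound the error of the fit on an arbitrary graph and then specialize to the random model. The proofs are in Appendices B.1 and B.2.

**The fit tolerates any perturbation of small Frobenius norm.** It is enough that $L$ be close to some matrix whose spectrum follows the template.

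**Proposition 1 (Error of the fit).** *Let $X$ be an $m\times n$ matrix, let $b>0$, and put $x_t=\sigma_t(X)^2/b^2$. Let $H_s>0$, and let $\epsilon>0$ be such that $\epsilon p$ is an integer with $\epsilon p\ge s$. If $x_1\le1+\epsilon$ and the empirical law of $(x_t)_{t\le p}$ is at Lévy distance less than $\epsilon$ from $\hat\nu$, then*

$$\left|\frac{\hat b(s)}{b}-1\right|\ \le\ \frac{\|L-X\|_{\mathrm F}}{b\sqrt{H_s}}+\frac{3\epsilon p}{H_s}.$$

**A sparse signal is such a perturbation.** Take $X=X^*$ and $b=b_*$. We will see that $H_s$ has order $p$ and $\|L-X^*\|_{\mathrm F}=o(b_*\sqrt p)$, which leads to the main result.

**Proposition 2 (Consistency).** *Assume (1), (2), (A3a), (A3b) and $K/p\to k_0\in(0,1]$. The rank bound $r$ may be fixed or may depend arbitrarily on $n$.*

*(i) With probability tending to one, every fit in the calibration is defined and every visited count satisfies $s_k\le r+1$. Moreover,*

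$$\sup_k\left|\frac{\hat b(s_k)}{\sigma_1(N)}-1\right|\to0\quad\text{in probability.}$$

*(ii) For every nonnegative sequence $M_n=o(p)$, we have $\max_{0\le s\le M_n}|\hat b(s)/\sigma_1(N)-1|\to0$ in probability.*

For fixed $r$, part (i) is Proposition 2 of Anonymous (2026). Part (ii) with $M_n=r+1$ then covers all counts up to $r+1$, whether or not they are visited.

## 5 Conclusion

The calibrated edge is consistent because it is stable in the Frobenius norm and a sparse graph is close to its noise in that norm. The rank of the signal enters only the bound $s_k\le r+1$. Like the original theorem, the result is asymptotic and assumes spectral regularity, so it does not imply that excluding leading directions is unnecessary on a finite graph.

## References

Johannes Alt, László Erdős, and Torben Krüger. Local law for random Gram matrices. *Electronic Journal of Probability*, 22(25):1–41, 2017. arXiv:1606.07353.

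Anonymous. CalibCF: The graph knows where to cut. Graph-conditioned spectral cutoffs for training-free recommendation. Submission to ICLR 2027, 2026.

Mona Azadkia. Adaptive estimation of noise variance and matrix estimation via USVT algorithm. arXiv:1801.10015, 2018.

Zhidong Bai and Jack W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition, 2010.

Arno Berger and Chuang Xu. Best finite approximations of Benford's law. arXiv:1803.10370, 2018.

Arijit Chakrabarty, Rajat Subhra Hazra, Frank den Hollander, and Matteo Sfragara. Spectra of adjacency and Laplacian matrices of inhomogeneous Erdős–Rényi random graphs. arXiv:1807.10112, 2018.

Devdatt P. Dubhashi and Alessandro Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

Matan Gavish and David L. Donoho. Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, 63(4):2137–2152, 2017.

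Roger A. Horn and Charles R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

Zheng Tracy Ke, Yucong Ma, and Xihong Lin. Estimation of the number of spiked eigenvalues in a covariance matrix by bulk eigenvalue matching analysis. arXiv:2006.00436, 2020.

Leon Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59, 1960.

## A Closest Proof

Table 1 sets our argument beside that of Anonymous (2026), which consists of its Propositions 1 and 4 and the five steps of its Appendix B.6. We use none of those results.

Table 1: How each part of the problem is handled.

| Task | Original proof | This proof |
|---|---|---|
| Remove normalization and signal | Multiplicative bounds on every singular value, two-sided interlacing, and an estimate for shifted indices | One Frobenius-norm inequality |
| Compare noise with template | Two comparisons with population quantiles, each passing from Lévy distance to $W_2$ and then to a grid | One telescoping sum |
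| Control degrees and margins | Two Bernstein arguments with propagated rates | One Chernoff bound |
| Bound the denominator | Quantile integral and a diagonal rescaling comparison | Ratio of mean to edge, from (3) |
| Signal rank | Fixed | Arbitrary |

Interlacing gives no upper bound on the first $\operatorname{rank}P$ singular values of $L$, and some of them enter the window when $s+6\le\operatorname{rank}P$. Step 5 of the original proof does not treat these terms. The omission is harmless for visited counts, where thresholding has already removed the large values. In our proof the case needs no separate treatment.

## B Proofs

Besides the facts in Section 3.1, we use three textbook inequalities. For $m\times n$ matrices, the inequalities of Weyl and Mirsky (Horn & Johnson, 2013, Section 7.3) are

$$|\sigma_t(A)-\sigma_t(A')|\le\|A-A'\|,\qquad \sum_{t\le p}\big(\sigma_t(A)-\sigma_t(A')\big)^2\le\|A-A'\|_{\mathrm F}^2.$$

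For a sum $Y$ of independent $[0,1]$-valued variables and $0<\delta<1$, Chernoff's bound (Dubhashi & Panconesi, 2009, Theorem 1.1) is

$$\mathbb P\big(|Y-\mathbb EY|>\delta\,\mathbb EY\big)\le2e^{-\delta^2\mathbb EY/3}.$$

### B.1 Error of the fit

*Proof of Proposition 1.* Let $\hat b_X$ be the edge (4) computed from $X$ in place of $L$, with the same template and count. Both $\hat b(s)$ and $\hat b_X$ are weighted Euclidean norms of singular values, with weights $0\le h_{t-s}/H_s\le1/H_s$. The triangle inequality and Mirsky's inequality give

$$|\hat b(s)-\hat b_X|\le\|L-X\|_{\mathrm F}/\sqrt{H_s}. \tag{5}$$

To compare $\hat b_X$ with $b$, put $\ell=\epsilon p$ and let $G_X$ be the empirical distribution function of $(x_t)$, so that $x_t=G_X^{-1}(v_t)$. For $1\le t\le p-\ell$,

$$G(x_t+\epsilon)\ge G_X(x_t)-\epsilon\ge v_t-\epsilon=v_{t+\ell}.$$

Thus $h_{t+\ell}\le x_t+\epsilon$, and symmetrically $x_{t+\ell}\le h_t+\epsilon$. Set $h_j=1$ for $j\le0$ and $h_j=0$ for $j>p$. Since $0\le x_t\le1+\epsilon$, we obtain

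$$h_{t+\ell}-\epsilon\le x_t\le h_{t-\ell}+\epsilon\qquad(1\le t\le p).$$

Also $h_{t+\ell}\le h_{t-s}\le h_{t-\ell}$, because $0\le s\le\ell$. The resulting bound telescopes:

$$\sum_{t=1}^p|x_t-h_{t-s}|\le\epsilon p+\sum_{t=1}^p(h_{t-\ell}-h_{t+\ell})\le\epsilon p+2\ell=3\epsilon p.$$

Therefore

$$\left|\frac{\hat b_X}{b}-1\right|\le\left|\frac{\hat b_X^2}{b^2}-1\right|=\frac1{H_s}\left|\sum_{t=s+6}^{K'}h_{t-s}(x_t-h_{t-s})\right|\le\frac{3\epsilon p}{H_s}.$$

Combining this with (5) proves the claim. □

### B.2 Consistency

*Proof of Proposition 2.* Write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays between positive constants, in both cases uniformly in all indices. Sums, products and quotients of positive quantities preserve these relations.

*Step 1 (concentration).* By (1) and (2), $P_{ui}\asymp\rho_n$ and $w^*_{ui}\asymp(n\rho_n)^{-2}$. Every row or column sum of $R$, or of $(w^*_{ui}R_{ui}/\max w^*)$, is therefore a sum of independent $[0,1]$-valued variables with total mean $\asymp n\rho_n\gg\log(m+n)$. Apply Chernoff's bound with $\delta=(\log(m+n)/(n\rho_n))^{1/4}$. With probability tending to one, all $2(m+n)$ sums are within a factor $1\pm\delta$ of their means.

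We work on this event, intersected with an event of probability tending to one on which the errors in (A3a) are bounded by a deterministic null sequence. All $o(\cdot)$ bounds below are then deterministic.

We have $R_{u+}\sim P_{u+}$ and $R_{+i}\sim P_{+i}$, hence also $R_{++}\sim P_{++}$. It follows that $w_{ui}\sim w^*_{ui}$, that $\hat P_{ui}=O(\rho_n)=o(1)$, and that $N=DX^*D'$ for diagonal matrices with $\|D-I\|+\|D'-I\|=o(1)$. By (A3a),

$$\|N-X^*\|=o(b_*),\qquad \sigma_1(N)\sim b_*. \tag{6}$$

The weighted sums give

$$Q_{u+}\sim\sum_iw^*_{ui}R_{ui}\sim\sum_iw^*_{ui}P_{ui}\sim V^*_{u+},$$

and likewise for columns and hence for the total. The factors of $V$ thus satisfy $Q_{u+}\sim\phi_u^*$ and $Q_{+i}/Q_{++}\sim\psi_i^*$. By (A3b),

$$b_0\sim b_*,\qquad d_{\mathrm L}(\hat\nu,\nu_*)\to0. \tag{7}$$

*Step 2 (the fit).* The signal is $L-N=F_UPF_I$. Sparsity and the left side of (3) give

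$$\|L-N\|_{\mathrm F}^2=\sum_{u,i}w_{ui}P_{ui}^2\le(\max P)\sum_{u,i}w_{ui}P_{ui}=o(V^*_{++})=o(pb_*^2). \tag{8}$$

Together with (6), this yields

$$\|L-X^*\|_{\mathrm F}\le\|L-N\|_{\mathrm F}+\sqrt p\,\|N-X^*\|=o(b_*\sqrt p).$$

By the right side of (3), the mean of $\hat\nu$ is $V_{++}/(pb_0^2)\ge\min V/(8\max V)$. Since $V_{ui}\sim V^*_{ui}\asymp1/(n^2\rho_n)$, this mean is at least $2c$ for a constant $c>0$. A law on $[0,1]$ with such a mean has mass at least $c$ above $c$, so $h_j\ge c$ for $j\le cp$. Uniformly over $s\le M_n=o(p)$,

$$H_s\ge c^2\big(\min\{\lfloor cp\rfloor,\,K'-s\}-5\big)\asymp p.$$

By (A3a), (7) and the triangle inequality for $d_{\mathrm L}$, we can choose $\epsilon\to0$, with $\epsilon p\ge M_n$ an integer, so that Proposition 1 applies to $X=X^*$ and $b=b_*$. Both of its error terms vanish. Hence $\hat b(s)\sim b_*\sim\sigma_1(N)$ uniformly over $s\le M_n$, which proves (ii).

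*Step 3 (the counts).* Let $\bar s=\#\{t:\sigma_t(L)>1.01\,\sigma_1(N)\}$. By Weyl's inequality, $L-N$ has at least $\bar s$ singular values above $0.01\,\sigma_1(N)$. Therefore, by (1), (6) and (8),

$$\bar s\le\operatorname{rank}P\le r+1,\qquad \bar s\le10^4\,\frac{\|L-N\|_{\mathrm F}^2}{\sigma_1(N)^2}=o(p).$$

For large $n$, Steps 1 and 2 show that $1.02\,b_0$ and all the thresholds $1.02\,\hat b(s)$ with $s\le\bar s$ exceed $1.01\,\sigma_1(N)$. So $s_0\le\bar s$, and $s_k\le\bar s$ implies $s_{k+1}\le\bar s$. Every visited count is thus at most $\bar s\le r+1$, and Step 2 applies to all of them at once. This proves (i). □
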